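# An Impossibility Theorem and a Central Limit Theorem for Reset-Free Estimation of a Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under state-dependent Markov noise, the known Central Limit Theorem (CLT) for the averaged Stochastic Extra-Gradient (SEG) method uses a truncation scheme that puts the data chain back in its initial state. A simulator can do this, but a firm observing a market cannot. We show that, under the standard assumptions, the reset cannot be avoided. No online algorithm with a bounded expected number of resets is consistent on all instances, even if the loss is a known quadratic and all the data are observed. We then identify a setting where the reset can be avoided. If the data are observed and their stationary law has an atom, at an unknown location, then a waiting rule that knows nothing about the chain replaces the reset, and the CLT holds with the same covariance. Consistent estimation becomes impossible again if only gradients are observed, if the atom is dropped, or if geometric ergodicity is weakened to any subgeometric rate.

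## 1 Introduction

In many min-max problems the data react to the decisions. The players choose $z_k=(\theta_k,\mu_k)$, and the next observation is drawn from a Markov kernel, $w_{k+1}\sim P_{z_k}(w_k,\cdot)$. Let $F(\theta,\mu,w)$ be the loss, let $H(z,w)=(\nabla_\theta F,-\nabla_\mu F)$, and let $\pi_z$ be the stationary law of $P_z$. The target is the equilibrium saddle point $z^*$, the zero of the mean field
$$H(z)=\int H(z,w)\,\pi_z(dw).$$

Roy and Ma (2023) give a CLT for the averaged iterates of a Truncated SEG method (TSEG) in this setting. Their ergodicity assumptions are local: the constants are uniform over compact sets of decisions, and may deteriorate arbitrarily fast as the set grows. TSEG handles this by restarting whenever an iterate moves too far. The restart, in their Algorithm 2, reinitializes the decision *and the data chain*.

This device comes from Markov chain Monte Carlo, where the user runs the chain (Andrieu et al., 2005; Liang, 2010). In the application of Roy and Ma, however, the chain is consumer demand. This raises the following question.

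> Can the saddle point be estimated online, under the same local assumptions, by an algorithm that cannot reset the data?

The table gives our answers.

| Feedback | Stationary law | Mixing | Reset-free estimation |
|---|---|---|---|
| data | has an atom | geometric | possible, with the CLT (Theorem 6.2) |
| gradients | has an atom | geometric | impossible (Theorem 5.1) |
| data | arbitrary | geometric | impossible (Theorem 6.3) |
| data | has an atom | subgeometric | impossible (Theorem 6.3) |

**Novelties** The lower bounds cover all algorithms, including randomized ones whose estimates are unrelated to their decisions. They need no irreversible trap: in our instances, holding any decision fixed brings the chain to equilibrium. We show that a consistent algorithm is forced to explore before this happens, and that its exploration prolongs the transient forever.

The positive result needs a way to leave a transient of unknown length. We use the fact that the unknown drift function cancels from the probability of returning to the *same* state. A state seen twice, far apart in time, is therefore unlikely to belong to a long transient.

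Our **main contributions** are:

1. We prove that no online algorithm with a finite reset budget is consistent under the assumptions of Roy and Ma. Arbitrarily sparse resets suffice, and so does a known horizon.
2. We construct one stopping rule that forgets the initial state, uniformly over that state, for every geometrically ergodic chain with an atom. It yields a reset-free SEG with a CLT.

## 2 Related Work

**Stability under state-dependent Markov noise** Expanding truncations are due to Chen and Zhu (1986). The convergence theorems of Andrieu et al. (2005), Liang (2010), Fort et al. (2016) and Roy and Ma (2023) use local assumptions and reinitialize the chain. Fort (2015) leaves the chain untouched, but assumes that there are finitely many truncations. Other results avoid restarts through additional structure:

- Andrieu and Vihola (2014) control the growth of the ergodicity constants.
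- Andrieu et al. (2015) and Borkar et al. (2025) impose global drift conditions.
- Karmakar and Bhatnagar (2016) use a compact state space.
- Li et al. (2026) study projected iterates.

We know of no earlier lower bound showing that resets or additional structure are necessary. Once the restart state is under control, our analysis follows the standard arguments of Andrieu et al. (2005), Liang (2010) and Polyak and Juditsky (1992).

**Impossibility results** Building a hard process in stages against a given procedure is a classical idea in statistics for ergodic processes (Adams and Nobel, 1998; Ryabko, 2010). Lattimore and Hutter (2011) prove related negative results for general reactive environments. We use this idea, together with rapidly oscillating densities like those of Adams and Nobel. The difficulty here is that the limit must be a geometrically ergodic Markov chain for each fixed decision, and in Theorem 6.3 it must also be fully observed.

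**Stopping an unknown chain** Asmussen et al. (1992) and Lovász and Winkler (1995) sample exactly from the stationary law when the number of states is finite and known. Our rule is approximate and needs no such knowledge. It resembles the cycle-detection test of Brent (1980).

## 3 Motivating Example

Two providers of electric vehicle charging set prices $\theta$ and $\mu$, and the state $w$ of the market responds (Wood and Dall'Anese, 2022; Roy and Ma, 2023). To restart TSEG, the providers would have to restore the opening prices and also erase the market's memory. They can only do the first.

The obvious substitute is to hold the opening prices and wait. For the linear demand model of Roy and Ma this works, because the recovery time is logarithmic in the observed demand. Their general assumptions also allow a market in which each record price starts a temporary surge, and higher records start longer surges. During a surge, the equilibrium price appears to lie above the record. The providers must eventually test that price, since the surge could be permanent. The test sets a new record.

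Section 5 turns this picture into a lower bound. Section 6 shows how providers who observe a discrete market state, such as a vector of customer counts, can escape it.

## 4 Assumptions and Notations

An *instance* consists of a loss $F$, a Borel set $\mathcal W\subset\mathbb R^p$, an initial state $w_0$, and kernels $(P_z)_{z\in\mathbb R^d}$ on $\mathcal W$. For $V\ge1$, let $L_V$ be the space of measurable $g$ with $\|g\|_V=\sup|g|/V<\infty$. We also write $\|\cdot\|_V$ for the operator norm. Constants $C,c>0$ may change from line to line.

**Assumption 4.1.** Each $P_z$ is $\psi$-irreducible and aperiodic. There are $V:\mathcal W\to[1,\infty)$, $\alpha>2$ and $L$ such that $|H(z,w)-H(z',w)|\le LV(w)|z-z'|$ for all $z,z',w$. For each compact $K$, the following hold for all $z,z'\in K$, with constants depending on $K$.

1. For some $l\ge1$, $\lambda<1$, $b<\infty$, $\delta>0$, set $\mathcal D$ and probability measure $\nu$,
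$$P_z^lV^\alpha\le\lambda V^\alpha+b\mathbf 1_{\mathcal D},\qquad P_z^l(w,\cdot)\ge\delta\nu\quad(w\in\mathcal D).$$
2. $P_zV^\alpha\le\kappa(K)V^\alpha$ and $|H(z,w)|\le CV(w)$. We take $\kappa(K)\ge1$ to be minimal.
3. $\|P_z-P_{z'}\|_V+\|P_z-P_{z'}\|_{V^\alpha}\le C|z-z'|$.

**Assumption 4.2.** $\langle H(z),z-z^*\rangle>0$ for $z\ne z^*$. Near $z^*$, we have $H(z)=Q(z-z^*)+O(|z-z^*|^2)$, where $Q+Q^\top$ is positive definite.

**Remark 1.** Assumption 4.1 collects the noise and Lipschitz conditions of Roy and Ma. Assumption 4.2 follows from their condition that the objective be convex-concave, and strongly so near $z^*$. All instances in our lower bounds have smooth, globally strongly-convex strongly-concave objectives.

By Meyn and Tweedie (2009, Theorem 16.0.1), conditions 1 and 2 make each $P_z$ $V^\alpha$-uniformly ergodic. With Hölder's inequality, this gives $C_0$ and $\rho\in(0,1)$, depending on $z$, such that
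$$|P_z^ng(w)-\pi_zg|\le C_0\rho^n\|g\|_{V^s}V^s(w),\qquad 1\le s\le\alpha.\tag{1}$$
Let $\Sigma$ be the long-run covariance of $H(z^*,w_k)$ for the stationary chain with kernel $P_{z^*}$.

An *online algorithm* knows $F$ and may be randomized. At time $k$ it chooses an estimate $\hat z_k$, a decision $z_k$, and whether to *reset*, as measurable functions of its observations and random seed. Then $w_{k+1}\sim P_{z_k}(w_k,\cdot)$, or $w_{k+1}\sim P_{z_k}(w_0,\cdot)$ if it resets.

With *gradient feedback* the algorithm observes the functions $H(\cdot,w_k)$. With *observed data* it observes $w_k$. It is *consistent* on a class if $\hat z_n\to z^*$ in probability on each instance of the class. No uniformity is required.

Our lower bounds use $\theta,\mu\in\mathbb R$, data $w=(x,u)\in\mathbb R^2$, and the single loss
$$F(\theta,\mu,w)=\tfrac12\theta^2-\tfrac12\mu^2-\theta x,\qquad H(z,w)=(\theta-x,\mu).\tag{2}$$
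Gradient feedback then reveals exactly $x$. Any countable state space with a real output $x$ embeds in $\mathbb R^2$, with $u$ as a label.

## 5 Gradient Feedback

**Theorem 5.1.** Consider the instances with loss (2) that satisfy Assumptions 4.1 and 4.2 and have countably many states, all communicating under every $P_z$. No reset-free algorithm with gradient feedback is consistent on this class.

More precisely, suppose the algorithm is consistent on the finite-state members. Then for all $\varepsilon,D>0$ there is a member with $H(z)=z-z^*$ and
$$\limsup_{n\to\infty}\mathbb P(|\hat z_n-z^*|>D)\ge1-\varepsilon.\tag{3}$$

**Proof sketch** A consistent algorithm must play near the saddle point, since otherwise the kernel could be changed there unnoticed. We build finite-state instances whose saddle points tend to infinity, each imitating the previous one for a long time. The final instance passes from one imitation to the next only if the algorithm has played a large enough decision. Under a fixed decision the imitations stop, so the chain is geometrically ergodic. Under the algorithm they continue forever. The proof is in Appendix A.2.

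To see what this theorem leaves possible, consider TSEG with its reset replaced by a pause.

> **Algorithm 1 (TSEG with pauses)**
>
> **Input:** $z_0$; $\eta_k=\eta k^{-a}$ with $\eta>0$ and $\frac12<a<1$; $d_k=k^{-a'}$ with $0<a'<a-\frac12$; $K_q=\{|z-z_0|\le q+1\}$. Set $q=0$.
>
> At each time $k$ outside a pause:
>
> 1. Set $z_{k+1/2}=z_k-\eta_{k+1}H(z_k,w_{k+1})$ and $z_{k+1}=z_k-\eta_{k+1}H(z_{k+1/2},w_{k+1})$.
> 2. If $|z_{k+1}-z_k|\ge d_{k+1}$ or $z_{k+1}\notin K_q$, *truncate*: increase $q$ by one, set $z_{k+1}=z_0$, and hold $z_0$ until the $q$th pause ends. The clock and the data keep running.
>
> **Output:** $\bar z_n=\frac1n\sum_{k=1}^nz_k$.

We say that Algorithm 1 *succeeds* if, almost surely, it pauses finitely often, each pause ends and $z_k\to z^*$, and if in addition
$$\sqrt n(\bar z_n-z^*)\xrightarrow{d}N(0,Q^{-1}\Sigma Q^{-\top}).$$

**Proposition 5.2.** Let Assumptions 4.1 and 4.2 hold.

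1. If resets are permitted on a given infinite set of times, however sparse, then Algorithm 1 succeeds by ending each pause with the next permitted reset.
2. If integers $\omega_q\ge1$ with $\liminf_q\omega_q^{-1}\log\kappa(K_q)<\infty$ are known, then it succeeds without resets. It suffices to pause for $qk\omega_q$ steps when the $q$th truncation occurs at time $k$.
3. If the horizon $n$ is known, hold $z_0$ until time $\lfloor\sqrt n\rfloor$ and then run SEG without truncation. The final iterate converges to $z^*$ in probability as $n\to\infty$.

The proof is in Appendix A.4. Part 2 is in the spirit of Andrieu and Vihola (2014), and shows that the hard instance has to depend on the algorithm. Part 3 shows that the obstruction is specific to online estimation. The usual doubling trick cannot remove the horizon, because each epoch inherits the state left by the previous one.

## 6 Observed Data

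When the data are observed, we end the pauses as follows.

> **Repetition rule with patience $q$.** Record the current state. Look again after $q$ steps, then after $q+1$ more, then after $q+2$ more, and so on. Stop when two consecutive records are equal. Let $\tau_q$ be the elapsed time.

**Theorem 6.1.** Let $(X_n)$ be a Markov chain whose kernel $P$ and stationary law $\pi$ satisfy (1) with $s=1$. Suppose $\pi(\{w^\circ\})>0$ for some $w^\circ$. Then $\tau_q<\infty$ almost surely for every $q\ge1$ and every initial state. There are $C$ and $q_0$ such that, for $q\ge q_0$, $M\ge1$ and every $w$,
$$\mathbb E_w\tau_q\le C(q+\log V(w)),\qquad \mathbb P_w(V(X_{\tau_q})>M)\le C(\rho^q+M^{-1/2}).$$
In particular, $\sup_w\|\mathbb P_w(X_{\tau_q+q}\in\cdot)-\pi\|_{TV}\le C\rho^{q/3}$.

The rule uses none of $V$, $\rho$ and $w^\circ$. Its expected duration nevertheless has the order of the burn-in that (1) would prescribe if they were known.

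**Theorem 6.2.** Let Assumptions 4.1 and 4.2 hold, and suppose $\pi_{z_0}$ gives positive mass to some point. Then Algorithm 1 succeeds without resets when its $q$th pause is ended by the repetition rule with patience $q$.

This covers every instance with a countable state space, with no restriction on the growth of the constants. If a recurrent state were known, one could simply wait for it. Here no such state is known, and all states seen before a pause may be transient.

**Proof sketch** For any state $y$ we have $P^n(y,\{y\})V(y)\le P^nV(y)$. Hence (1) gives
$$P^n(y,\{y\})\le C_0\rho^n+\frac{\pi(V)}{V(y)}.\tag{4}$$
The first term does not depend on $y$ and is summable over the increasing gaps. The second is summable along a transient, uniformly in its starting point. So each late pause ends, with probability at least $1/2$, in a fixed sublevel set of $V$. From there SEG is unlikely ever to be truncated again. The proofs are in Appendix B.1.

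Theorem 5.1 shows that observing the data is needed. To treat the other two hypotheses, call a nondecreasing sequence $r(n)\ge1$ *subgeometric* if $n^{-1}\log r(n)\to0$. Let $\mathcal C_r$ be the class of countable-state instances that satisfy our assumptions with condition 1 replaced by the existence of $\pi_z$ and the bound
$$|P_z^ng(w)-\pi_zg|\le CV(w)/r(n)\quad\text{whenever }z\in K,\ |g|\le1+|H(0,\cdot)|.\tag{5}$$

**Theorem 6.3.** Fix the loss (2), and let $\mathcal C$ be one of the following classes:

- **(G)** all instances satisfying Assumptions 4.1 and 4.2;
- **(S)** the class $\mathcal C_r$, for any given subgeometric $r$.

No algorithm with observed data whose expected number of resets is bounded over $\mathcal C$ is consistent on $\mathcal C$. More precisely, suppose such an algorithm is consistent on the members with $V\equiv1$. Then for all $\varepsilon,D>0$, (3) holds on a member with $H(z)=z-z^*$ whose stationary law does not depend on $z$.

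**Proof sketch** We first make the algorithm spend its resets. We then lead it up a ladder of apparent equilibria. Each level must eventually expire, but must look permanent until the algorithm moves on. In case (S), a tiny constant expiry rate does this. In case (G), a geometric rate common to all levels rules that out, so we give each level a counter and hide it in the remote digits of the data. The proof is in Appendix B.2.

## 7 Conclusion and Discussion

Under local ergodicity assumptions, the ability to reset the data separates a $\sqrt n$ CLT from the failure of consistency. For observed chains with an atom, the repetition rule removes the need for resets at no asymptotic cost. On countable state spaces, geometric ergodicity is the threshold for this to be possible.

The lower bounds concern classes of instances. They do not rule out reset-free methods for a specific model whose recovery times can be bounded. Our CLT is also pointwise in the instance. Finite-sample bounds on the total time spent in pauses would be a natural next step.

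## References

- Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* 26.
- Andrieu, C., Moulines, É. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.
- Andrieu, C., Tadić, V. B. and Vihola, M. (2015). On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.* 25.
- Andrieu, C. and Vihola, M. (2014). Markovian stochastic approximation with expanding projections. *Bernoulli* 20.
- Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* 2.
- Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.* 35.
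- Brent, R. P. (1980). An improved Monte Carlo factorization algorithm. *BIT* 20.
- Chen, H.-F. and Zhu, Y.-M. (1986). Stochastic approximation procedures with randomly varying truncations. *Sci. Sinica Ser. A* 29.
- Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* 19.
- Fort, G., Moulines, É., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* 54.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Karmakar, P. and Bhatnagar, S. (2016). Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured. arXiv:1601.02217.
- Lattimore, T. and Hutter, M. (2011). Asymptotically optimal agents. *Algorithmic Learning Theory*.
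- Li, J., Luo, Y. and Zhang, X. (2026). Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.
- Liang, F. (2010). Trajectory averaging for stochastic approximation MCMC algorithms. *Ann. Statist.* 38.
- Lovász, L. and Winkler, P. (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* 2.
- Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Roy, A. and Ma, Y.-A. (2023). A central limit theorem for algorithmic estimator of saddle point. arXiv:2306.06305.
- Ryabko, D. (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.* 23.
- Wood, K. and Dall'Anese, E. (2022). Stochastic saddle point problems with decision-dependent distributions. arXiv:2201.02313.

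## A Proofs for Section 5

### A.1 Two lemmas for the lower bounds

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Fix a smooth $\varphi:\mathbb R\to[0,\frac12]$ supported in $(-1,1)$, with $\varphi(0)>0$ and $|\varphi'|\le\frac12$. The mean fields
$$(\theta-m,\ \mu)\qquad\text{and}\qquad(\theta-m-\varphi(\theta-m),\ \mu)\tag{6}$$
come from smooth strongly-convex strongly-concave objectives with different saddle points.

**Lemma A.1.** Suppose the runs of an algorithm on several instances are coupled so that all its estimates agree on an event $E$.

1. If it is consistent on two of these instances with different saddle points, then $\mathbb P(E)=0$.
2. If the saddle points include $(m,0)$ for every $m\in\mathbb R$ and $\mathbb P(E)\ge1-\varepsilon$, then one instance satisfies (3) with $2\varepsilon$ in place of $\varepsilon$.

*Proof.* Part 1 is uniqueness of limits in probability. For part 2, take $J\ge1/\varepsilon$ saddle points more than $2D$ apart. For each $n$, the corresponding events $E\cap\{|\hat z_n-z^*|\le D\}$ are disjoint. So for one of the $J$ instances this event has probability at most $1/J$ for infinitely many $n$. ∎

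**Lemma A.2.** Let the loss be (2), and let each $P_z$ be $\psi$-irreducible and aperiodic. Let $W\ge1$ satisfy $|x|^3\le CW(w)$. Suppose that, uniformly over $z,z'$ in each compact set:

- (a) $P_zW\le W/2+b$;
- (b) each sublevel set of $W$ satisfies a minorization $P_z^l(w,\cdot)\ge\delta\nu$;
- (c) $\sup_w\int W\,d|P_z(w,\cdot)-P_{z'}(w,\cdot)|\le C|z-z'|$.

Then Assumption 4.1 holds with $\alpha=3$ and $V=W^{1/3}$.

*Proof.* For every $l\ge1$, (a) gives $P_z^lW\le W/2+2b\le\frac34W+2b\mathbf 1\{W\le8b\}$. With (b), this is condition 1. Condition 2 follows from (a) and the bound on $x$. Condition 3 follows from (c), because $1\le V\le W$. ∎

### A.2 Proof of Theorem 5.1

Assume the algorithm is consistent on the finite-state members.

**Step 1: forced exploration.** A *signal* is an irreducible aperiodic chain $Y$ on a finite set, with an initial state and a real function $\psi$. It defines an instance with state $(Y_k,\xi_k)$ and output $x_k=\psi(Y_k)+\xi_k$. Here $\xi_0=1$, and the later $\xi_k$ are independent fair signs. If $m$ is the stationary mean of $\psi$, the mean field is the first one in (6).

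Giving $\xi_{k+1}$ the mean $\varphi(\theta_k-m)$ produces a finite-state member with the second mean field in (6). The two runs can be coupled to agree as long as $\theta_k\le m-1$. By Lemma A.1, on the signal the algorithm almost surely plays some $\theta_k>m-1$.

**Step 2: a sequence of signals.** We construct signals $(Y^j,\psi_j)$ on sets $S_j$, with means $m_j$, and times $n_j$. Let $S_0$ be a single point, $\psi_0=0$, $m_0=0$ and $n_0=0$. Given stage $j$, choose $m_{j+1}\ge j+1$ so large that, on $Y^j$,
$$\mathbb P\Big(\max_{k\le n_j}\theta_k>m_{j+1}-1\Big)\le\varepsilon2^{-j-2}.$$

Let $S_{j+1}=\{\pm1\}\times\{0,\dots,n_j\}\times S_j$, and start $Y^{j+1}$ at $(1,0,Y^j_0)$. From $(s,t,y)$ with $t<n_j$, it keeps $s$, increases $t$ by one, and moves $y$ as $Y^j$ does. From $t=n_j$, it jumps to a uniform point of $S_{j+1}$. Set
$$\psi_{j+1}(s,t,y)=m_{j+1}+s(\psi_j(y)-m_{j+1}).$$
This chain is irreducible and aperiodic. Its stationary law is invariant under $s\mapsto-s$, so its mean is $m_{j+1}$. Its outputs up to time $n_j$ have the same law as those of $Y^j$. By Step 1, we can choose $n_{j+1}>n_j+1$ such that, on $Y^{j+1}$,
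$$\mathbb P\big(\theta_k\le m_{j+1}-1\text{ for all }n_j<k<n_{j+1}\big)\le\varepsilon2^{-j-1}.\tag{7}$$

Define the phases $I_0=\{0\}$ and $I_j=\{n_{j-1}+1,\dots,n_j\}$. Consider the data stream that uses, during each $I_j$, an independent copy of the signal $Y^j$ started from the uniform law on $S_j$. By induction, its outputs up to time $n_j$ have the same law as those of $Y^j$ from its initial state.

Run the algorithm on this stream. Let $E$ be the event that for every $j\ge1$ there is a $k$ with $n_{j-1}<k<n_j$ and $\theta_k>m_j-1$. By (7), $\mathbb P(E)\ge1-\varepsilon$.

**Step 3: the hard instances.** Fix $m\in\mathbb R$. A state consists of a fresh fair sign $\xi$ and a tuple $(s,t,y,f)$, where $s=\pm1$, $t\in I_j$, $y\in S_j$, and $f\in\{0,1\}$ is a flag. The output is $x=m+s(\psi_j(y)-m)+\xi$. Put
$$A_j=1+\max_{i\le j}\|\psi_i\|_\infty,\qquad W=A_{j+f}^3\,2^{\,n_{j+f}-t+1}.$$
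Choose a law $\nu_0$ on tuples that has full support, is invariant under $s\mapsto-s$, and satisfies $\nu_0(W)<\infty$. Start at $(1,0,Y_0^0,1)$ with $\xi=1$, and use these transitions.

- If $t<n_j$, increase $t$ by one and move $y$ as $Y^j$ does. With probability $\chi(\theta-m_j)$ set $f=1$, and otherwise leave $f$ unchanged.
- If $t=n_j$ and $f=1$, move to $(s,t+1,y',0)$ with $y'$ uniform on $S_{j+1}$.
- If $t=n_j$ and $f=0$, draw the next tuple from $\nu_0$.

Let $z$ range over a compact set. Since $m_j\to\infty$, flags can be raised in only finitely many phases. So from any state, a draw from $\nu_0$ occurs within a time that is bounded uniformly in $z$. Hence all states communicate. A tuple of the third kind returns to itself in one step with a positive probability that does not depend on $z$. This gives aperiodicity, and a uniform minorization on every finite set. Sublevel sets of $W$ are finite because $A_j\ge m_j\to\infty$. This proves (b) of Lemma A.2.

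In all sufficiently late phases, the first two transitions preserve $j+f$ and therefore halve $W$. The third gives $P_zW=\nu_0(W)\le W/2$. On the finitely many remaining states $P_zW$ is bounded. This proves (a). Only finitely many rows of the kernel vary with $z$, and they are Lipschitz with a fixed finite support. This proves (c).

The unique stationary law integrates $W$ and is symmetric in $s$. Thus $H(z)=(\theta-m,\mu)$, and the instance belongs to the class.

Couple the runs for all $m$ with the run of Step 2. On $E$ every flag is raised in time, so $\nu_0$ is never used and $s$ remains $1$. The outputs are then those of Step 2, whatever $m$ is. Lemma A.1 gives (3), after rescaling $\varepsilon$. ∎

### A.3 A criterion for success

Let $(\mathcal F_k)$ be the filtration of the run. Let $T_q$ be the time of the $q$th truncation, and let $w^{(q)}$ be the state from which SEG then resumes.

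**Lemma A.3.** Let Assumptions 4.1 and 4.2 hold, and let each pause end at an almost surely finite stopping time. Suppose there is a constant $M$ such that, almost surely on the event of infinitely many truncations,
$$\mathbb P\big(V(w^{(q)})\le M\mid\mathcal F_{T_q}\big)\ge\tfrac12\quad\text{for infinitely many }q.$$
Then Algorithm 1 succeeds.

*Proof.* **Step 1: the Poisson equation.** By (1), the operator $B_zg=g-P_zg+g(w_0)$ is invertible on $L_V$. It is locally Lipschitz in $z$, and hence so is its inverse. Put $u_z=B_z^{-1}H(z,\cdot)$ and $\hat u_z=P_zu_z$. Integrating against $\pi_z$ gives $u_z(w_0)=H(z)$, so
$$u_z-\hat u_z=H(z,\cdot)-H(z).$$
The maps $z\mapsto u_z,\hat u_z$ are locally Lipschitz in $L_V$, and $H$ is locally Lipschitz.

**Step 2: moments.** Let $K$ be a closed ball centered at $z^*$. Start untruncated SEG at time $N$ from $(z,w)\in K\times\mathcal W$, and set
$$\sigma=\inf\{k>N:\ z_k\notin K\text{ or }|z_k-z_{k-1}|\ge d_k\}.$$
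For $i<l$, we have $|z_{k+i}-z_k|\le ld_N$ on $\{\sigma>k+i\}$. Replace the kernels $P_{z_{k+i}}$ by $P_{z_k}$ one at a time. Conditions 1–3 give, on $\{\sigma>k\}$,
$$\mathbb E[V^\alpha(w_{k+l});\sigma>k+l\mid\mathcal F_k]\le(\lambda+Cd_N)V^\alpha(w_k)+b.$$
Iterate this, and use condition 2 for intermediate times. For all $N$ large enough, depending only on $K$,
$$\sup_{k\ge N}\mathbb E[V^\alpha(w_k);\sigma\ge k]\le CV^\alpha(w).\tag{8}$$

**Step 3: the accumulated noise.** Define
$$e_{k+1}=u_{z_k}(w_{k+1})-\hat u_{z_k}(w_k),\qquad y_k=z_k-z^*-\eta_{k+1}\hat u_{z_k}(w_k).$$
The $e_{k+1}\mathbf 1\{\sigma>k\}$ are martingale differences, bounded in $L^\alpha$ by (8).

Write $v=\eta_{k+1}V(w_{k+1})$. For $z_k\in K$, the SEG increment equals $-\eta_{k+1}H(z_k,w_{k+1})+O(v^2)$, so its norm is at most $C(v+v^2)$. If also $z_{k+1}\in K$, the norm is bounded, and hence at most $Cv$. Step 1 and $\eta_{k+1}-\eta_{k+2}=O(\eta_{k+1}^2)$ now give, for $k+1<\sigma$,
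$$y_{k+1}=y_k-\eta_{k+1}(H(z_k)+e_{k+1})+r_{k+1},\qquad|r_{k+1}|\le C\eta_{k+1}^2V^2(w_{k+1}).\tag{9}$$

Let $S_n=z_n-z_N+\sum_{k=N}^{n-1}\eta_{k+1}H(z_k)$. For $n<\sigma$,
$$S_n=\eta_{n+1}\hat u_{z_n}(w_n)-\eta_{N+1}\hat u_{z_N}(w_N)+\sum_{k=N+1}^n(r_k-\eta_ke_k).$$
By (8), $\sum_k\eta_k^2V^2(w_k)\mathbf 1\{\sigma\ge k\}$ has finite mean. So on $\{\sigma=\infty\}$, almost surely $\eta_kV(w_k)\to0$ and $S_n$ converges. With Doob's inequality we also get
$$\mathbb E\sup_{N\le n<\sigma}|S_n|\le CV^\alpha(w)\Big(\sum_{k>N}\eta_k^2\Big)^{1/2}.\tag{10}$$

**Step 4: confinement.** Fix $\epsilon\in(0,\frac14)$. By Assumption 4.2 and compactness, there are $c>0$ and $\delta\in(0,\epsilon)$ such that $\langle H(z'),x-z^*\rangle\ge c$ whenever $z'\in K$, $|x-z'|\le\delta$ and $|x-z^*|\ge\epsilon$.

The sequence $x_k=z_k-S_k$ satisfies $x_{k+1}=x_k-\eta_{k+1}H(z_k)$. Suppose $N$ is large and $\sup_{n<\sigma}|S_n|\le\delta$. If $k<\sigma$ and $|x_k-z^*|\ge\epsilon$, the next step lowers $|x_k-z^*|^2$ by at least $c\eta_{k+1}$. If instead $|x_k-z^*|<\epsilon$, then $|x_{k+1}-z^*|\le2\epsilon$. By induction,
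$$|z_k-z^*|\le\epsilon+\max\Big\{4\epsilon^2,\ |z-z^*|^2-c\sum_{j=N+1}^k\eta_j\Big\}^{1/2},\qquad N\le k<\sigma.\tag{11}$$
On $\{\sigma=\infty\}$ the sequence $S_n$ converges. Applying (11) from later starting times and with arbitrarily small $\epsilon$ shows that $z_k\to z^*$ almost surely on this event.

Now take $z=z_0$, and let $K$ have radius $|z_0-z^*|+2$. When (11) holds, $\sigma$ can be finite only through an increment of size at least $d_\sigma$, because $d_\sigma\le1$. This requires $\eta_\sigma V(w_\sigma)\ge c\,d_\sigma$. By (8), its probability is at most $CV^\alpha(w)\sum_{k>N}(\eta_k/d_k)^2$, and this series converges. With (10), we conclude that for all $M$ and $\epsilon$,
$$\inf_{w:\,V(w)\le M}\mathbb P\big(\sigma=\infty\text{ and (11) holds}\big)\to1\qquad(N\to\infty).\tag{12}$$

**Step 5: finitely many truncations.** Let $A$ be the event that there are finitely many. For large $q$, we have $K\subset K_q$, and SEG resumes at a time $N\ge q$. By (12) and the hypothesis, almost surely on $A^c$ we have $\mathbb P(A\mid\mathcal F_{T_q})\ge\frac14$ infinitely often. By Lévy's zero–one law, these probabilities tend to zero on $A^c$. Hence $\mathbb P(A)=1$.

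After its last pause the algorithm is untruncated SEG with $\sigma=\infty$, for some ball of integer radius and all large $N$. Steps 3 and 4 give $z_k\to z^*$ and $\eta_kV(w_k)\to0$ almost surely.

**Step 6: the CLT.** Take $K$ so small that the expansion in Assumption 4.2 and the bound $\langle H(z),z-z^*\rangle\ge c|z-z^*|^2$ hold on $K$. Let $\sigma'$ be the first $k\ge N$ at which the algorithm truncates, pauses or resets, or $z_k\notin K$, or $\eta_kV(w_k)>1$. Then $\Omega_N=\{\sigma'=\infty\}$ has probability tending to one. Fix a large $N$ and condition on $\mathcal F_N$. Bounds (8) and (9) hold with $\sigma'$ in place of $\sigma$.

On $\{\sigma'>k+1\}$, both $y_{k+1}$ and $r_{k+1}$ are bounded by a constant, so
$$|y_{k+1}|^2\le|y_k-\eta_{k+1}(H(z_k)+e_{k+1})|^2+C\eta_{k+1}^2V^2(w_{k+1}).$$
On $\{\sigma'>k\}$, we have $\langle y_k,H(z_k)\rangle\ge c|y_k|^2-C\eta_{k+1}V(w_k)$. Thus $a_k=\mathbb E[|y_k|^2;\sigma'>k]$ satisfies $a_{k+1}\le(1-c\eta_{k+1})a_k+C\eta_{k+1}^2$. It follows that $a_k=O(\eta_k)$, and the same bound holds with $z_k-z^*$ in place of $y_k$.

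Divide (9) by $\eta_{k+1}$ and sum over $N\le k<n$. On $\Omega_N$,
$$Q\sum(z_k-z^*)=-\sum e_{k+1}+\sum\frac{y_k-y_{k+1}}{\eta_{k+1}}+\sum\frac{r_{k+1}}{\eta_{k+1}}+O\Big(\sum|z_k-z^*|^2\Big).$$
Summation by parts shows that the second sum on the right is $O(n^{a/2})$ in $L^1(\Omega_N)$. The last two terms are $O(n^{1-a})$. All three are $o(\sqrt n)$.

The conditional covariance of $e_{k+1}$ is $\Gamma_{z_k}(w_k)$, where $\Gamma_z=P_z(u_zu_z^\top)-\hat u_z\hat u_z^\top$ and $\pi_{z^*}\Gamma_{z^*}=\Sigma$. By (1), there is $g\in L_{V^2}$ with $g-P_{z^*}g=\Gamma_{z^*}-\Sigma$. Step 1 and condition 3 give
$$\Gamma_{z_k}(w_k)-\Sigma=g(w_k)-P_{z_k}g(w_k)+O\big(|z_k-z^*|V^\alpha(w_k)\big).$$
The difference on the right is a telescoping term plus a martingale difference bounded in $L^{\alpha/2}$, with $\alpha/2>1$. The error term averages to zero in probability, by (8) and $z_k\to z^*$. So the averaged conditional covariance of $e_{k+1}\mathbf 1\{\sigma'>k\}$ converges in probability to $\Sigma\mathbf 1_{\Omega_N}$.

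The $L^\alpha$ bound gives Lindeberg's condition. By the martingale CLT (Hall and Heyde, 1980, Corollary 3.1), the normalized sum of these differences converges in law to $\mathbf 1_{\Omega_N}Z$, with $Z\sim N(0,\Sigma)$ independent of $\Omega_N$. Letting $N\to\infty$ completes the proof. ∎

### A.4 Proof of Proposition 5.2

Part 1 is Lemma A.3 with $M=V(w_0)$.

For part 2, let $q(i)$ be the truncation count at time $i$. The process $V^\alpha(w_k)/\prod_{i<k}\kappa(K_{q(i)})$ is a nonnegative supermartingale, so it is bounded by an almost surely finite $\Xi$. If $T_q=k$, then (1) gives
$$\mathbb E[V(w^{(q)})\mid\mathcal F_{T_q}]\le\pi_{z_0}(V)+C_0\,\Xi\,\big(\rho^{q\omega_q}\kappa(K_q)\big)^k.$$
The last term tends to zero along a subsequence of $q$. By Markov's inequality, Lemma A.3 applies with $M=2\pi_{z_0}(V)+2$.

For part 3, let $N=\lfloor\sqrt n\rfloor$. By (1), $V(w_N)$ is tight. Also $\sum_{N<j\le n}\eta_j\to\infty$. So (11) and (12) give $\mathbb P(|z_n-z^*|\le3\epsilon)\to1$ for every $\epsilon\in(0,\frac14)$. ∎

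## B Proofs for Section 6

### B.1 Proofs of Theorems 6.1 and 6.2

Let $t_i=\sum_{j<i}(q+j)$, $Y_i=X_{t_i}$, and $J=\min\{i\ge1:Y_i=Y_{i-1}\}$, so that $\tau_q=t_J$. Write $b=\pi(V)$ and $p=\pi(\{w^\circ\})$. By (1), we can choose $q_0$ such that for all $n\ge q_0$,
$$P^nV\le V/8+b,\qquad P^n(y,\{w^\circ\})\ge p/2\ \text{ if }V(y)\le\max\{8b,V(w^\circ)\}.$$
Let $q\ge q_0$.

**Duration.** Set $A=16b/p^2$. On $\{J>i\}$, consider
$$\mathbb E\big[(V(Y_{i+2})+A)\mathbf 1\{J>i+2\}\mid Y_0,\dots,Y_i\big].$$
If $V(Y_i)>8b$, this is at most $V(Y_i)/4+A$. If $V(Y_i)\le8b$, the next two records both equal $w^\circ$ with probability at least $p^2/4$. The expectation is then at most $2b+(1-p^2/4)A=A-2b$. In both cases it is at most $\gamma(V(Y_i)+A)$, for a fixed $\gamma<1$. Therefore
$$\mathbb P(J>i+2j\mid Y_0,\dots,Y_i)\le\gamma^j\big(1+V(Y_i)/A\big).\tag{13}$$
This proves $J<\infty$. The same holds for $q<q_0$, since the gaps eventually exceed $q_0$.

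Let $i_0$ be the first index with $\rho^{t_{i_0}}V(w)\le1$. Then $i_0+t_{i_0}\le C(q+\log V(w))$ and $\mathbb E_wV(Y_{i_0})\le C_0+b$. By (13), $R=(J-i_0)^+$ has a geometric tail, uniformly in $w$ and $q$. The bound on $\mathbb E_w\tau_q$ follows from $\tau_q\le t_{i_0}+(q+i_0)R+R^2$.

**The final state.** Let $U=V^{-1/2}\in(0,1]$, and let $I$ be the first index with $V(Y_I)\le8b$. If $V(Y_i)>8b$, then $\mathbb E[V(Y_{i+1})\mid Y_i]\le V(Y_i)/4$. Jensen's inequality gives
$$\mathbb E[U(Y_{i+1})\mid Y_i]-U(Y_i)\ge U(Y_i).$$
Summing up to $I$ yields $\mathbb E_w\sum_{i<I}U(Y_i)\le1$. By (13), $\mathbb E_w(J-I)^+\le C$. Hence $\mathbb E_w\sum_{i<J}U(Y_i)\le C$, uniformly in $w$ and $q$. Now (4) gives
$$
\begin{aligned}
\mathbb P_w(V(Y_J)>M)&=\sum_{i\ge0}\mathbb E_w\big[P^{q+i}(Y_i,\{Y_i\});\ J>i,\ V(Y_i)>M\big]\\
&\le\frac{C_0\rho^q}{1-\rho}+\frac b{\sqrt M}\,\mathbb E_w\sum_{i<J}U(Y_i)\le C(\rho^q+M^{-1/2}).
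\end{aligned}
$$
By the strong Markov property and (1), the law of $X_{\tau_q+q}$ is within $C(\rho^q+M^{-1/2}+M\rho^q)$ of $\pi$. Taking $M=\rho^{-2q/3}$ completes the proof of Theorem 6.1.

During a pause of Algorithm 1, the data form a chain with kernel $P_{z_0}$. Choose $M$ with $CM^{-1/2}\le\frac14$. Then the hypothesis of Lemma A.3 holds for all large $q$, which proves Theorem 6.2. ∎

### B.2 Proof of Theorem 6.3

Assume the algorithm is consistent on the members of $\mathcal C$ with $V\equiv1$. Call an instance *simple* if it has the following properties.

- Its state space is bounded, and in case (S) finite.
- $z\mapsto P_z(w,\cdot)$ is Lipschitz in total variation, uniformly in $w$.
- There are a *terminal set* $\mathcal A\subset\{x=m\}$ with $w_0\notin\mathcal A$, and a law $v$ on $\mathcal A$, such that $P_z(w,\cdot)=v$ for $w\in\mathcal A$.
- $\inf_{z,w}P_z^l(w,\mathcal A)>0$ for some $l$.

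Such an instance satisfies Doeblin's condition. It belongs to $\mathcal C$ with $V\equiv1$, and has the first mean field in (6).

**Step 1: forced exploration.** On a simple instance, there is almost surely a time $k$ at which $w_k\in\mathcal A$ and $\theta_k>m-1$.

To see this, add a new state $w'$ with output $m+1$. From $\mathcal A\cup\{w'\}$, move to $w'$ with probability $\varphi(\theta-m)$, and otherwise draw from $v$. This is again a member with $V\equiv1$, and it has the second mean field in (6). The two runs can be coupled to agree until such a time $k$. Lemma A.1 proves the claim.

**Step 2: spending the resets.** Let $B<\infty$ be the supremum of the expected number of resets over simple instances. Choose a simple instance $\mathcal M_0$ and $n_0\ge1$ such that the expected number of resets before time $n_0$ exceeds $B-\varepsilon$.

All further instances begin as $\mathcal M_0$, with one change. From its terminal set they enter *level 1*, defined below, with probability $\varepsilon/n_0^2$ per step. Their runs agree with that of $\mathcal M_0$ through time $n_0$, except with probability at most $\varepsilon/n_0$. At most $n_0$ resets can occur before time $n_0$, so the expected number of such resets still exceeds $B-2\varepsilon$. Hence, on any simple instance of this form,
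$$\mathbb P(\text{a reset occurs at some time}\ge n_0)\le2\varepsilon.\tag{14}$$

**Step 3: the ladder.** Let $m_j=m_0+j$, where $m_0$ exceeds all values of $|x|$ in $\mathcal M_0$. The states of level $j$ have output $m_j$. From level $j$, the chain enters level $j+1$ with probability $\chi(\theta-m_j)$. Otherwise it acts as follows.

- **(S)** The level is the single state $(m_j,0)$. It *expires* with probability $p_j>0$, and otherwise the chain stays there.
- **(G)** The level is $\{m_j\}\times[0,1)$. For integers $T_j,N_j\ge1$, define the counter $c_j(u)=\lfloor N_jT_ju\rfloor\bmod T_j$. On entry, $u$ is uniform on $\{c_j=0\}$. If $c_j(u)=t<T_j-1$, the next $u$ is uniform on $\{c_j=t+1\}$. If $c_j(u)=T_j-1$, the level *expires*.

We choose the parameters inductively. Given those of the levels below $j$, define the test instance $\mathcal M_j$ by making level $j$ terminal and sending every expiry there. Its terminal law, also used on entry, is the point mass in case (S) and the uniform law in case (G). This instance is simple.

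Call each of the following an *incident*: entering the ladder by time $n_0$, a reset at a time at least $n_0$, and an expiry.

Suppose the run on $\mathcal M_j$ first reaches level $j$ at time $\zeta$, with no incident. Let $\Lambda$ be the least $t\ge0$ such that at time $\zeta+t$ the algorithm resets or plays $\theta>m_j-1$. By Step 1, $\Lambda<\infty$ almost surely. Choose $T_j$ such that the event
$$G_j=\{\text{level }j\text{ is reached with no incident, and }\Lambda\ge T_j\}$$
has probability less than $\varepsilon2^{-j-1}$ on $\mathcal M_j$. We now choose the remaining parameter so that, on every instance in which level $j$ is not terminal,
$$\mathbb P(\text{the first incident is an expiry of level }j)\le\varepsilon2^{-j}.\tag{15}$$

In case (S), take $p_j=\varepsilon2^{-j-1}/T_j$. Couple the run with that on $\mathcal M_j$ until it has an incident or leaves level $j$. The event in (15) requires either $G_j$ or an expiry in the first $T_j$ transitions from level $j$. This gives (15).

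In case (G), write $T=T_j$. On $\mathcal M_j$, draw in advance the first $T$ uniform labels $u_0,\dots,u_{T-1}$ used at level $j$, independently of all other randomness. Let $g(u_0,\dots,u_{T-1})\in[0,1]$ be the probability of $G_j$ when these labels are fixed. This measurable function does not depend on $N_j$, and $\int g<\varepsilon2^{-j-1}$.

With the counter, the labels are instead independent and uniform on the sets $\{c_j=t\}$, $t=0,\dots,T-1$. The event in (15) requires the algorithm to see all $T$ labels without resetting or playing $\theta>m_j-1$. Its probability is therefore at most
$$\int_{[0,1)^T}g(u)\prod_{t=0}^{T-1}T\,\mathbf 1\{c_j(u_t)=t\}\,du.$$
The weight in this integral is bounded by $T^T$, and has average one on each grid cube of side $1/N_j$. So the integral tends to $\int g$ as $N_j\to\infty$. This is immediate for uniformly continuous $g$, and follows for all $g\in L^1$ by approximation. A large $N_j$ gives (15).

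**Step 4: the hard instances.** For $m\in\mathbb R$, let $\mathcal M^m$ use the whole ladder, and send every expiry to a new absorbing state $w^\circ$ with output $m$.

Let $z$ range over a compact set. Upward moves are then impossible from all sufficiently high levels. From $\mathcal M_0$ and any finite set of levels, the chain visits only a fixed finite set of levels. It reaches $w^\circ$ within a bounded time, with probability bounded below uniformly in $z$. So each $P_z$ is $\psi$-irreducible and aperiodic, $\pi_z=\delta_{w^\circ}$, and $H(z)=(\theta-m,\mu)$.

In case (G), put $W=(1+m_j)^3\,2^{T_j-c_j(u)}$ on level $j$, and $W=1$ elsewhere. On the high levels $P_zW\le W/2$, and on the remaining states $P_zW$ is bounded. Each sublevel set meets finitely many levels, so it satisfies a minorization with $\nu=\delta_{w^\circ}$. The rows that vary with $z$ are Lipschitz in total variation and are supported in a fixed sublevel set. By Lemma A.2, $\mathcal M^m\in\mathcal C$.

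In case (S), put $V=(1+m_j)\sup_{n\ge0}r(n)(1-p_j)^n$ on level $j$, and $V=1$ elsewhere. This is finite because $r$ is subgeometric. From a high level $j$, the left side of (5) is at most $C(1+m_j)(1-p_j)^n\le CV/r(n)$. From the other states the chain remains in a finite set and is absorbed at a uniform geometric rate, which also gives (5). Conditions 2 and 3 hold because a high level can only stay or expire, independently of $z$, and the remaining rows are finitely many and Lipschitz with finite support. Again $\mathcal M^m\in\mathcal C$.

It remains to bound the probability of an incident on $\mathcal M^m$.

- Entering the ladder by time $n_0$ has probability at most $\varepsilon$.
- By (15), the first incident is an expiry with probability at most $\varepsilon$.
- The event that the first incident is a reset, made before level $j$ is reached, has the same probability on $\mathcal M^m$ as on $\mathcal M_j$. By (14), this is at most $2\varepsilon$. These events increase with $j$, so their union also has probability at most $2\varepsilon$.

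Thus there is no incident with probability at least $1-4\varepsilon$. On that event $w^\circ$ is never visited, so the runs on all the $\mathcal M^m$ can be coupled to coincide there. Lemma A.1 gives (3), after rescaling $\varepsilon$. ∎
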